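\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\df}[1]{\textbf{\textit{#1}}}
\newcommand{\os}{\emptyset}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Deep Networks of Weak Orders:\\ Closure Operators and Order Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
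\maketitle

\begin{abstract}
We study closure operators on a finite set that are built from weak orders by composition as well as intersection. We ask how many distinct weak orders are needed when each may be reused freely. A connected version of order dimension determines this number within a factor of four, and four is best possible. If the lattice of closed sets has order dimension $d$, the number lies between $d$ and $\binom d2+4d$, and it can equal $\binom d2+d$. With intersection alone there is no upper bound in terms of $d$. We also find the depth required. For operators of dimension at most $d$ on $n$ points, with $d\geq 3$ fixed and a budget of $k\geq k_0(d)$ orders, it is $\Theta(1+\log\log n/\log k)$ in the worst case.
\end{abstract}

\section{Introduction}

We study what depth contributes to the representation of closure operators. A closure operator can be read as a classifier: it takes a set of examples and returns the smallest class that contains them. The simplest such classifiers use a single ranking of the data, such as weight. Shown some animals, the classifier returns every animal that is no heavier than the heaviest one it has seen.

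Every closure operator on a finite set is an intersection of classifiers of this kind. \citet{HE} measure its complexity by the minimum number of weak orders (MNWO) in such an intersection. They motivate the measure by an analogy with neural networks, in which weak orders play the part of linear classifiers. An intersection, however, is a network with one layer. What happens when the output of a layer can be fed to another?

An example shows that the answer changes. Let $n\geq4$ be even and let $X=\{1,\ldots,n\}$. Let $f$ fix the empty set and the singletons, and send every other set to $X$. Its MNWO is $n$. Now arrange the points on a line in two ways:
\[
1,2,3,\ldots,n\qquad\text{and}\qquad 2,4,\ldots,n,1,3,\ldots,n-1 .
\]
Let $h_i(A)$ be the smallest interval of the $i$th arrangement that contains $A$. Each $h_i$ uses two orders, the arrangement and its reverse. If $A$ has at least two points, then $h_1(A)$ contains an even and an odd number, so $h_2(h_1(A))$ contains $n$ and $1$. Hence $f=h_1\circ h_2\circ h_1$. With three layers, four orders do the work of $n$.

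Our purpose is to determine the extent of this saving for every closure operator on a finite set. We count distinct weak orders, and allow each to be used any number of times. One may think of the orders as the features that have to be measured.

The count turns out to be governed by the order dimension $d$ of the lattice of closed sets. It is at least $d$ and at most $\binom d2+4d$, and the quadratic term cannot be reduced (Theorem~\ref{thm:dim}). That term appears because two orders can exchange information only where their upper contour sets overlap. When this requirement is added to the definition of dimension, we obtain a number that determines the count within a factor of four. No smaller factor is valid (Theorem~\ref{thm:main}).

Few layers are needed. For fixed $d$, a bounded number of orders and $O(\log\log n)$ layers represent every operator of dimension $d$ on $n$ points. For fixed $d\geq3$, we find the worst-case trade-off between orders and layers up to a constant factor in the depth, once the number of orders is large enough in terms of $d$ (Theorem~\ref{thm:depth}).

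\section{Literature Review}

The closest work is \citet{HE}, whose model we adopt. They express the MNWO as the width of the family of irreducible closed sets. The representation by weak orders that they minimize is due to \citet{CMY}. For convex geometries, representations by total orders appear in \citet{EJ} and \citet{RR}, and the least number of orders is the convex dimension \citep{EJ,ES}. All of these representations have one layer.

Order dimension was introduced by \citet{DM}. Its description by nested families of sets, which is our Lemma~\ref{lem:dim}, is a form of the known equality between order dimension and Ferrers dimension; see \citet{DDF} and \citet{GW}. \citet{KT} construct convex geometries with order dimension three and unbounded convex dimension. Theorem~\ref{thm:dim} shows that no such separation survives when composition is allowed.

Our networks can be viewed as strictly positive modal formulas in one variable, with one modality for each order; see \citet{Kikot} on such formulas. The benefits of depth for ordinary neural networks are studied by \citet{Telgarsky}, among others. We know of no earlier work on the number of weak orders that a deep representation of a closure operator requires. Two familiar ideas enter the proof of Theorem~\ref{thm:depth}: a recursion that splits an index into shorter digits, as in \citet{vEB}, and a counting argument in the manner of \citet{Shannon}.

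\section{Model and preliminaries}

\subsection{Closure operators}

Throughout, $X$ is a finite set with $n\geq3$ elements, and logarithms have base two. A \df{closure operator} is a monotone, idempotent map $f:2^X\to2^X$ with $A\subseteq f(A)$ for all $A$ and $f(\os)=\os$. Its fixed points are the \df{closed} sets, and they form a lattice $S(f)$. Any family that contains $\os$ and $X$ and is stable under intersection equals $S(f)$ for exactly one $f$.

Let $B(f)$ consist of the closed sets, apart from $\os$ and $X$, that are not intersections of other closed sets. Each closed set apart from $\os$ and $X$ is an intersection of members of $B(f)$.

A \df{weak order} $\succeq$ is a complete and transitive relation on $X$. It defines the closure operator
\[
f_\succeq(A)=\{x\in X: a\succeq x\text{ for some }a\in A\}.
\]
Its \df{upper sets} are the sets $\{x:x\succeq y\}$ that differ from $X$. The MNWO of $f$ is the least positive number of operators $f_\succeq$ whose pointwise intersection is $f$. When $B(f)\neq\os$, it equals the size of a largest antichain in $B(f)$ \citep[Proposition~6]{HE}.

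The \df{dimension} of $f$ is the order dimension of $S(f)$: the least $d\geq1$ such that $S(f)$, ordered by inclusion, embeds in $\mathbf R^d$ with the coordinatewise order.

\begin{lemma}\label{lem:dim}
The dimension of $f$ is the least size of a nonempty set $\cR$ of weak orders such that, for each $M\in B(f)$, the set $X\setminus M$ is a union of upper sets of orders in $\cR$.
\end{lemma}

\subsection{Networks}

\begin{definition}
Let $\cR$ be a set of weak orders, and let $L\geq 1$. A \df{network} over $\cR$ of \df{depth} at most $L$ is a pointwise intersection of one or more maps $f_\succeq\circ g$. Here $\succeq$ belongs to $\cR$, and $g$ is the identity or, if $L>1$, a network over $\cR$ of depth at most $L-1$. The \df{deep MNWO} of $f$, written $\delta(f)$, is the least size of a set $\cR$ over which $f$ is a network.
\end{definition}

Intersections and compositions of networks are networks. The depth is at most the maximum of the depths in the first case, and at most their sum in the second. Intermediate layers need not be closure operators. Restricting the depth to one gives the MNWO.

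\section{A general representation by networks}

Call a family of sets \df{connected} if the graph that joins two members whenever they intersect is connected.

\begin{definition}
A set $\cR$ of weak orders \df{surrounds} $M\subseteq X$ if $X\setminus M$ is the union of a connected family of upper sets of orders in $\cR$. The \df{connected dimension} $\kappa(f)$ is the least size of a nonempty $\cR$ that surrounds every $M\in B(f)$.
\end{definition}

The definition makes no mention of networks. It differs from the condition in Lemma~\ref{lem:dim} only by the word ``connected.''

\begin{theorem}\label{thm:main}
Every closure operator $f$ satisfies
\[
\kappa(f)\leq\delta(f)\leq4\kappa(f).
\]
For every $\varepsilon>0$ there is a closure operator with $\delta(f)>(4-\varepsilon)\kappa(f)$.
\end{theorem}

For the upper bound, we replace each order by four orders derived from it. The replacement does not depend on $f$. With these four, a network can detect that a point is missing from an upper set, pass this information to the top of the order, and spread it over the whole upper set. Connectedness then carries the information from one order to the next.

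\begin{theorem}\label{thm:dim}
Let $f$ be a closure operator of dimension $d$.
\begin{enumerate}
\item We have $d\leq\delta(f)\leq\binom d2+4d$.
\item If $D\subseteq X$ and $f(D)=X$, then $\delta(f)\leq4|D|d$.
\end{enumerate}
For each $d\geq2$ there is an operator of dimension $d$, on $d+1$ points, with $\kappa(f)=\delta(f)=\binom d2+d$.
\end{theorem}

Thus a class of operators has bounded deep MNWO if and only if it has bounded dimension. The largest deep MNWO in dimension $d$ is $d^2/2+O(d)$.

\section{Complexity of networks}

Theorems~\ref{thm:main} and~\ref{thm:dim} place no limit on the number of layers. Our next result says how many are needed.

\begin{theorem}\label{thm:depth}
\leavevmode
\begin{enumerate}
\item Let $f$ have dimension $d$, and let $r\geq2$ be an integer. Then $f$ is a network over $O(d^2+rd)$ weak orders, of depth
\[
O\Big(1+\log d+\frac{\log\log n}{\log r}\Big).
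\]
The implied constants are absolute.
\item For every large $n$ there is an operator $f$ on $n$ points, of dimension at most three, with the following property. If $k\geq2$ and $f$ is a network of depth at most $L$ over at most $k$ weak orders, then $k^L>\frac18\log n$.
\end{enumerate}
\end{theorem}

Taking $r$ proportional to $k/d$ makes the two parts match.

\begin{corollary}
Fix $d\geq3$, and let $k$ be large enough in terms of $d$. Consider the least depth at which every operator on $n$ points of dimension at most $d$ is a network over at most $k$ weak orders. This depth is $\Theta(1+\log\log n/\log k)$, with constants depending only on $d$.
\end{corollary}

We can also charge for every use of an order. The \df{size} of a network is the number of steps needed to evaluate it. A step either applies some $f_\succeq$ to the input or to an earlier result, or intersects two earlier results. A \df{monotone circuit} for $f$ is a circuit of binary AND and OR gates that maps the indicator vector of $A$ to that of $f(A)$.

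\begin{proposition}\label{prop:size}
If $f$ is a network of size $s$, it has a monotone circuit with at most $ns$ gates. If $f$ has a monotone circuit with $s$ gates, it is a network of size $O(n^2(s+n))$ over $\binom{n+1}2$ weak orders, each with two indifference classes.
\end{proposition}

Every closure operator has a monotone circuit. With Theorem~\ref{thm:dim}, it follows that the largest deep MNWO on $n$ points lies between $\binom n2$ and $\binom{n+1}2$.

\section{Application 1: complexity of classifiers}

Suppose that each data point carries a set of labels. The associated classifier sends a nonempty set $A$ to the points that carry every label shared by the members of $A$. Its closed sets are $\os$, $X$, and the intersections of the sets marked by single labels.

\begin{example}
Let $X$ be the vertex set of a graph. Use one label for each vertex, and one for the two ends of each edge. The MNWO is at least the number of edges. The dimension $d$ is that of the poset of vertices and edges. For a planar graph $d\leq3$ \citep{Schnyder}, so $\delta(f)\leq15$. For any graph, three vertices have closure $X$, so $d\leq\delta(f)\leq12d$. For the complete graph $d=\Theta(\log\log n)$ \citep{Spencer}, and depth reduces the number of orders from $\binom n2$ to $\Theta(\log\log n)$.
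\end{example}

\begin{example}
Let $f(A)=A$ if $|A|\leq n/2$, and $f(A)=X$ otherwise. The MNWO is $\binom n{\lfloor n/2\rfloor}$. A threshold function has a monotone circuit with $O(n^2)$ gates, so $f$ is a network of size $O(n^4)$. The saving is exponential even when every step is counted.
\end{example}

The MNWO can be computed from the labels in polynomial time, since each member of $B(f)$ is marked by a single label. The deep MNWO is much harder to compute.

\begin{proposition}\label{prop:hard}
Let $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial-time algorithm approximates $\delta(f)$ within a factor of $n^{1-\varepsilon}$, given the labels of the $n$ data points.
\end{proposition}

\section{Application 2: choice over menus}

Let $\trianglerighteq$ be a weak order on the nonempty subsets, or menus, of $X$, with indifference $\approx$. Assume the axioms of \citet{Kreps}: $A\supseteq B$ implies $A\trianglerighteq B$, and $A\approx A\cup B$ implies $A\cup C\approx A\cup B\cup C$. Kreps shows that each menu $A$ has a largest superset $f(A)$ indifferent to it, and that $f$ is a closure operator. He represents the preference as
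\begin{equation}\label{eq:kreps}
A\mapsto\psi\Big(\max_{a\in A}u_1(a),\ldots,\max_{a\in A}u_k(a)\Big),
\end{equation}
with one utility for each of $k$ subjective states. When $\psi$ must be strictly increasing, \citet[Theorem~8]{HE} identify the least $k$ with the MNWO of $f$. Lemma~\ref{lem:dim} gives the counterpart for weakly increasing $\psi$.

\begin{proposition}\label{prop:kreps}
Under Kreps' axioms, the least $k\geq1$ for which \eqref{eq:kreps} represents $\trianglerighteq$ with a weakly increasing $\psi$ is the dimension of $f$.
\end{proposition}

In this setting $f_\succeq$ adds to a menu the options that a given taste finds no better than what is already there, and intersection keeps the additions on which several tastes agree. By Theorem~\ref{thm:dim}, if the agent has a representation with $k$ states and weakly increasing $\psi$, then her operator can be computed by repeating these operations with $\binom k2+4k$ auxiliary tastes. A single round may need arbitrarily many tastes, already for $k=2$, as the operator in the introduction shows.

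\section{Discussion}

\citet{HE} call $f$ more complex than $g$ when $S(g)\subseteq S(f)$. The MNWO can reverse this comparison by any amount. In the introduction, $S(f)\subseteq S(h_1)$, yet $f$ has MNWO $n$ and $h_1$ has MNWO two. For the deep MNWO the reversal is limited. Dimension cannot increase on passing to a subposet, so $S(g)\subseteq S(f)$ implies $\delta(g)\leq\binom{\delta(f)}2+4\delta(f)$.

Unlike the MNWO, the deep MNWO is not determined by the abstract lattice $S(f)$.

\begin{example}
Take the operator at the end of Theorem~\ref{thm:dim}, which needs $\binom d2+d$ orders. Add one data point that belongs to no closed set except the whole space. The lattice is unchanged. The new point has the whole space as its closure, so $4d$ orders now suffice.
\end{example}

We leave open the linear term in the largest deep MNWO in dimension $d$, which lies between $\binom d2+d$ and $\binom d2+4d$. We also do not know whether bounded depth and a bounded number of orders suffice in dimension two.

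\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:dim}}

If $\cR$ has the stated property, then $A=\bigcap_{\succeq\in\cR}f_\succeq(A)$ for every closed $A$. Hence $A\mapsto(f_\succeq(A))_{\succeq\in\cR}$ embeds $S(f)$ in a product of $|\cR|$ totally ordered sets.

Conversely, let $\iota:S(f)\to\mathbf R^d$ be an embedding, and order $X$ by each of the functions $u_i(x)=\iota_i(f(\{x\}))$. Let $M\in B(f)$ and $x\notin M$. Since $f(\{x\})\not\subseteq M$, some $i$ has $u_i(x)>\iota_i(M)\geq u_i(a)$ for all $a\in M$. So $x$ lies in an upper set that is disjoint from $M$. \qed

\subsection{Passing to complements}

The remaining constructions are easier to describe for complements. Call a set \df{open} if its complement is closed, and \df{irreducible} if its complement is in $B(f)$. Let $J(Y)=X\setminus f(X\setminus Y)$, the largest open subset of $Y$. All networks fix $\os$, so we need only consider $Y\neq X$. From now on, $Y$ always denotes a proper subset of $X$.

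By a \df{chain} we mean a nested, possibly empty, family of nonempty proper subsets of $X$. Weak orders correspond bijectively to chains through their upper sets. For a chain $\cQ$, let $I_\cQ(Y)$ be the largest member of $\cQ$ contained in $Y$, or $\os$ if there is none. When $\cQ$ has a single member $Q$, we write $I_Q$.

Complementation turns $f_\succeq$ into $I_\cQ$ and intersections into unions. In the proofs, then, a network is a map built from the $I_\cQ$ by union and composition, and our task is to build $J$. We write composition as juxtaposition. Every network $T$ is monotone and satisfies $T(Y)\subseteq Y$.

If there is no irreducible set, $f$ is the operator of total indifference, and $\delta(f)$, $\kappa(f)$ and the dimension all equal one. We set this case aside. Otherwise,
\begin{equation}\label{eq:J}
J=\bigcup_{U\text{ irreducible}}I_U .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}: the two inequalities}

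\paragraph{The lower bound.}
Suppose that $J$ is a network over $\cR$, and let $U$ be irreducible. Since $J(U)=U$, the last layer shows that the sets $I_\cQ(U)$, $\cQ\in\cR$, have union $U$. Suppose that the nonempty ones do not form a connected family. Then $U$ has a partition into nonempty sets $U_1,U_2$ such that each $I_\cQ(U)$ lies in one part. For $Y\subseteq U$ and $j=1,2$ we have
\[
I_\cQ(Y\cap U_j)=I_\cQ(Y)\cap U_j .
\]
Indeed, both sides equal $I_\cQ(Y)$ if $I_\cQ(U)\subseteq U_j$, and both are empty otherwise. This identity is preserved by unions and compositions, so $J(U_j)=J(U)\cap U_j=U_j$. Thus $U_1$ and $U_2$ are open, contrary to irreducibility. Hence $\cR$ surrounds $X\setminus U$.

\paragraph{The upper bound.}
Consider a total order $x_1\succ\cdots\succ x_n$. Its upper sets are the \df{prefixes} $P_t=\{x_1,\ldots,x_t\}$, $1\leq t\leq n-1$. Associate with it four chains, keeping only the sets contained in $P_{n-1}$:
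\begin{align*}
\cA&:\ \{x_1\},\ \{x_1,x_3\},\ \{x_1,x_3,x_5\},\ldots & \cC&:\ P_2,\ P_4,\ P_6,\ldots\\
\cB&:\ \{x_1\},\ \{x_1,x_4\},\ \{x_1,x_4,x_6\},\ldots & \cD&:\ \{x_2\},\ P_3,\ P_5,\ldots
\end{align*}
In the next two lemmas, networks are taken over any fixed set of chains that includes these four.

\begin{lemma}\label{lem:grow}
For each network $T$ and each $1\leq t\leq n-1$ there is a network $G_t$ such that, for all $Y$:
\begin{enumerate}
\item[(a)] $G_t(Y)\subseteq P_t$;
\item[(b)] $G_t(Y)=\os$ if $x_1\notin T(Y)$;
\item[(c)] $G_t(Y)=P_t$ if $x_1\in T(Y)$ and $P_t\subseteq Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $G_1=I_\cA I_\cB T$. This works because every member of $\cB$ contains $x_1$ and omits $x_3$.

For $t=2$, put $T_0=I_\cC$ and $T_{j+1}=I_\cC(G_1\cup I_\cD T_j)$. If $T_j(Y)=P_{2s}$ with $s\geq2$, then $T_{j+1}(Y)=P_{2s-2}$. If $T_j(Y)=P_2$, then $T_{j+1}(Y)$ is $P_2$ when $x_1\in T(Y)$, and $\os$ otherwise. If $T_j(Y)=\os$, then $T_{j+1}(Y)=\os$. So $G_2=T_n$ works.

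For $t\geq3$, put
\[
G_t=I_\cD(G_{t-1}\cup I_\cA)\quad(t\text{ odd}),\qquad
G_t=I_\cC(G_{t-1}\cup I_\cB)\quad(t\text{ even}).
\]
The union in parentheses always omits $x_{t+1}$, which gives (a). Under the hypothesis of (b) it omits $x_2$, which lies in every member of $\cC$ and $\cD$. Under the hypothesis of (c) it contains $P_{t-1}$ and $x_t$.
\end{proof}

The choice $T=I_\cA$ gives networks $K_t$ with $K_t(Y)\subseteq P_t$ for all $Y$, and with equality when $P_t\subseteq Y$.

Fix $U\neq X$ and $z\in U$. Call a point $y$ \df{sensitive} if some network $T$ has $y\in T(U)$ and $y\notin T(X\setminus\{z\})$.

\begin{lemma}\label{lem:sens}
If $P_c\subseteq U$ contains a sensitive point, there is a network $G$ with $G(U)=P_c$, $G(X\setminus\{z\})=\os$, and $G(Y)\subseteq P_c$ for all $Y$. In particular, every point of $P_c$ is sensitive.
\end{lemma}

\begin{proof}
Suppose that $T$ shows $x_t$ to be sensitive, where $2\leq t\leq c$. Let $\cQ$ be whichever of $\cC,\cD$ contains $P_t$, and put $T'=I_\cQ(T\cup K_{t-1})$. Then $T'(U)\supseteq P_t$. The set $T'(X\setminus\{z\})$ omits $x_t$, so it is empty or a member of $\cQ$ smaller than $P_t$. It therefore omits at least two points of $P_t$, and some $x_s$ with $s<t$ is sensitive. Repeating the argument, we find that $x_1$ is sensitive. Apply Lemma~\ref{lem:grow}, with $t=c$, to a network that shows this.
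\end{proof}

Now take $\kappa(f)$ weak orders that surround every member of $B(f)$. Breaking ties preserves all upper sets, so we may assume that they are total orders. Use the four chains of each.

Let $U$ be irreducible, and write it as the union of a connected family of prefixes. Let $z\in U$. Then $z$ is sensitive, by the network $K_c$ of a prefix $P_c$ in the family that contains it. By Lemma~\ref{lem:sens} and connectedness, every prefix in the family contains a sensitive point. The union of the networks supplied by that lemma is a network $T_z$ with
\begin{equation}\label{eq:Tz}
T_z(U)=U,\qquad T_z(X\setminus\{z\})=\os,\qquad T_z(Y)\subseteq U\text{ for all }Y.
\end{equation}
Compose the $T_z$, $z\in U$, in any order. If $U\subseteq Y$, the result at $Y$ is $U$. If some $z\in U$ is missing from $Y$, it is still missing when $T_z$ is reached, and the result is $\os$. So $I_U$ is a network, and \eqref{eq:J} gives $\delta(f)\leq4\kappa(f)$. \qed

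\subsection{Proof of Theorem~\ref{thm:main}: the constant four}

\paragraph{The operator.}
Let $r\geq5$ and $V=\{1,\ldots,r^2\}^{8r}$. A \df{line} is a subset of $V$ obtained by fixing all coordinates but one. There are $8|V|/r$ lines. Give each of the $8r$ directions a type in $\{2,\ldots,9\}$, using each type $r$ times, and let $t(\ell)$ be the type of the direction of the line $\ell$.

The set $X$ has nine points $x^v_1,\ldots,x^v_9$ for each $v\in V$, and one point $z_\ell$ for each line. Put
\[
P^v_t=\{x^v_1,\ldots,x^v_t\},\qquad F_v=P^v_9,\qquad Z_\ell=\{z_\ell\}\cup\{x^v_1:v\in\ell\}.
\]
The open sets are $\os$, $X$, and the unions of the generators
\[
P_1^v\quad(v\in V),\qquad Z_\ell\cup P^v_{t(\ell)}\quad(v\in\ell).
\]
Every irreducible set is a generator. The chains $\{P^v_1,\ldots,P^v_9\}$ and $\{Z_\ell\}$ therefore show that $\kappa(f)\leq(1+8/r)|V|$.

Suppose that $J$ is a network over $k\leq4|V|$ chains. We prove that $k\geq4(1-4/r)|V|$. Letting $r$ grow then gives the result.

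\paragraph{Reduction to nine points.}
For $v\in\ell$, say that a chain \df{mixes} $(v,\ell)$ if it has a member that lies in $F_v\cup Z_\ell$ but in neither $F_v$ nor $Z_\ell$. Such a member contains some $x^v_s$ with $s\geq2$, and a point of $Z_\ell\setminus F_v$. It therefore lies in $F_{v'}\cup Z_{\ell'}$ for no other pair with $v'\in\ell'$. Since its members are nested, a chain mixes at most one pair.

Call $v$ \df{good} if fewer than $r$ pairs $(v,\ell)$ are mixed by our chains. At most $k/r\leq4|V|/r$ elements of $V$ fail to be good. Say that a chain \df{belongs} to $v$ if it has a member inside $F_v$. A chain belongs to at most one $v$. So it suffices to show that at least four chains belong to each good $v$.

Fix a good $v$, and drop it from the notation. For $2\leq t\leq9$, choose a line $\ell$ of type $t$ through $v$ with $(v,\ell)$ unmixed, and write $Z_t=Z_\ell$ and $z_t=z_\ell$. Put $Z_1=\os$. The list of generators gives
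\begin{align}
J(Z_t\cup P_t)=J(Z_t\cup F)&=Z_t\cup P_t&&(1\leq t\leq9),\label{eq:cap}\\
z_t&\notin J(Z_t\cup P_{t-1})&&(2\leq t\leq9).\label{eq:up}
\end{align}
Let $\rho(\cQ,s)$ be the least $t\leq 9$ such that some $Q\in\cQ$ has $x_s\in Q\subseteq P_t$, or $\infty$ if there is none. Then $\rho(\cQ,s)\geq s$. Let $\cS_t$ be the set of our chains with $\rho(\cQ,t)=t$. The choice of the lines ensures that
\begin{equation}\label{eq:pure}
Y\subseteq Z_t\cup P_t\text{ and }x_t\in I_\cQ(Y)\quad\Longrightarrow\quad I_\cQ(Y)\subseteq P_t\text{ and }\cQ\in\cS_t .
\end{equation}

\emph{Claim 1. The set $\cS_t$ is nonempty, and its chains have no common member $Q\subseteq F$ with $Q\not\subseteq P_t$.}

The first assertion follows from \eqref{eq:cap} and \eqref{eq:pure}. Suppose that $Q$ is such a common member. Consider the following property of a map $T$: if $x_t\in T(Z_t\cup P_t)$, then $Q\subseteq T(Z_t\cup F)$. The identity has it, and unions preserve it. It also passes from $T$ to $I_\cQ T$. For if $x_t\in I_\cQ T(Z_t\cup P_t)$, then $Q\subseteq T(Z_t\cup F)$ by the property of $T$, and $Q\in\cQ$ by \eqref{eq:pure}. So $J$ has the property, contrary to \eqref{eq:cap}.

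\emph{Claim 2. For $2\leq t\leq9$ there is a pair $(\cQ,s)$ with $s<t$ and $\rho(\cQ,s)=t$.}

Suppose not. We show that $I_\cQ(Y\setminus\{x_t\})=I_\cQ(Y)\setminus\{x_t\}$ for each of our chains and all $Y\subseteq Z_t\cup P_t$. This is clear if $x_t\notin I_\cQ(Y)$. Otherwise $I_\cQ(Y)\subseteq P_t$. Every other point $x_s$ of $I_\cQ(Y)$ then has $\rho(\cQ,s)\leq t$, hence $\rho(\cQ,s)<t$. So $x_s$ lies in a member of $\cQ$ that omits $x_t$, and by nestedness this member is contained in $I_\cQ(Y)\setminus\{x_t\}$. This proves the identity. It passes to unions and compositions, so $J(Z_t\cup P_{t-1})=Z_t\cup P_{t-1}$, contrary to \eqref{eq:up}.

\paragraph{The count.}
Suppose that at most three chains belong to $v$. Pad the list with empty chains to make three. No other chain has a finite value of $\rho$. Let $N_t$ be the number of pairs $(\cQ,s)$ with $\rho(\cQ,s)\leq t$. By Claim~2,
\begin{equation}\label{eq:count}
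N_t\geq|\cS_1|+\cdots+|\cS_t|+(t-1).
\end{equation}
If $\cS_t=\{\cQ\}$, Claim~1 gives $\rho(\cQ,s)=\infty$ for all $s>t$. So this happens at most once for each chain, and \eqref{eq:count} gives $N_9\geq(18-3)+8=23$. If it happened for some $t\leq4$, we would have $N_9\leq4+9+9=22$. Hence $|\cS_t|\geq2$ for $t\leq4$.

Let $t\leq4$. Now \eqref{eq:count} gives $N_t\geq3t-1$. There are only $3t$ pairs with $s\leq t$, and by Claim~2 one of them has $\rho=t+1$. So $N_t=3t-1$ and $|\cS_t|=2$. The two chains not involved in the exceptional pair have $\rho(\cQ,s)\leq t$ for every $s\leq t$. Both therefore have $P_t$ as a member, and they make up $\cS_t$.

Three chains form only three two-element sets, so $\cS_t=\cS_{t'}$ for some $t<t'\leq4$. Then $P_{t'}$ is a common member of the chains in $\cS_t$, contrary to Claim~1. \qed

\subsection{Proof of Theorem~\ref{thm:dim}}

Lemma~\ref{lem:dim} and Theorem~\ref{thm:main} give $d\leq\kappa(f)\leq\delta(f)$. By Lemma~\ref{lem:dim}, after breaking ties, there are $d$ total orders such that each irreducible set is a union of prefixes. Let $p_i$ be the top point of the $i$th order. Whenever $p_i\neq p_j$, add the chain whose only member is $\{p_i,p_j\}$. If two prefixes inside an irreducible set have different top points, the corresponding pair lies in that set and meets both. Hence
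\begin{equation}\label{eq:kappa}
\kappa(f)\leq\binom d2+d .
\end{equation}

To bound $\delta(f)$, use these pairs and the four chains of each total order. Fix an irreducible $U$, written as a union of prefixes, and a point $z\in U$. By Lemma~\ref{lem:sens}, the top point $p_i$ of a prefix containing $z$ is sensitive, as shown by some network $T$. Let $p_j\neq p_i$ be the top point of another of the prefixes, and let $K^j_1$ be the network $K_1$ of the $j$th order. Then $I_{\{p_i,p_j\}}(T\cup K_1^j)$ shows that $p_j$ is sensitive. So every prefix contains a sensitive point. We obtain \eqref{eq:Tz} and conclude as before, with at most $\binom d2+4d$ chains.

Suppose that $f(D)=X$. For each $b\in D$ and each of the $d$ total orders, form a new order by moving $b$ to the top. An irreducible $U$ contains some $b\in D$, since no closed set other than $X$ contains $D$. Adding $b$ to each prefix used for $U$ gives a connected family of prefixes of the new orders, with union $U$. So $\kappa(f)\leq|D|d$, and Theorem~\ref{thm:main} applies.

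Finally, let $X=\{0,1,\ldots,d\}$, and let every set other than a singleton be open. The irreducible sets are the pairs. A connected family whose union is a pair must contain that pair, and a chain contains at most one pair. Together with \eqref{eq:J}, this gives $\kappa(f)=\delta(f)=\binom{d+1}2=\binom d2+d$. The $d$ chains $\{i\}\subset\{0,i\}$ show that the dimension is at most $d$. By \eqref{eq:kappa} it is not smaller. \qed

\subsection{Proof of Proposition~\ref{prop:size}}\label{sec:signals}

On indicator vectors, each step of a network takes at most $n$ gates: a running OR along the order for $f_\succeq$, and a coordinatewise AND for an intersection. This proves the first statement.

For the second, use the maps $I_Q$ with $1\leq|Q|\leq2$. A \df{signal} at $p$ for a condition on $Y$ is a network whose value is $\{p\}$ when the condition holds, and $\os$ otherwise. For example, $I_{\{p\}}$ is a signal for $p\in Y$. There are three operations on signals, each of bounded size and depth.
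\begin{itemize}
\item The union of two signals at $p$ is a signal for the disjunction of their conditions.
\item If $\sigma$ is a signal at $p$ and $\sigma'$ is one at $q\neq p$, then $I_{\{p\}}I_{\{p,q\}}(\sigma\cup\sigma')$ is a signal at $p$ for the conjunction.
\item Taking $\sigma=I_{\{p\}}$ \df{moves} $\sigma'$ from $q$ to $p$, and adds $p\in Y$ to its condition.
\end{itemize}
To conjoin two signals at the same point, we first move one of them.

Exchanging AND and OR in the circuit for $f$ gives a circuit for $J$. Fix $p\neq q$. Proceeding through the circuit, build for each input and each gate a signal at $p$ for the condition that $p,q\in Y$ and that the input or gate is true. This takes $O(s+n)$ steps. The output indexed by $p$ yields a signal for ``$q\in Y$ and $p\in J(Y)$.'' The union of these signals over all $p\neq q$ equals $J(Y)$ when $|Y|\geq2$, and is empty otherwise. Adding $I_{\{p\}}$ for each open singleton $\{p\}$ gives $J$. \qed

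\subsection{Proof of Theorem~\ref{thm:depth}: the upper bound}

Put $\Lambda=1+\log\log n/\log r$. The main step concerns a single order.

\begin{lemma}\label{lem:fast}
For each total order $x_1\succ\cdots\succ x_n$ there is a set of $O(r)$ chains with the following property. For each $1\leq c\leq n-1$ there are networks $K$ and $R$ over these chains, of depth $O(\Lambda)$, such that for all $Y$:
\begin{enumerate}
\item[(a)] $K(Y)\subseteq P_c$, with equality if $P_c\subseteq Y$, and $K(Y)=\os$ if $x_1\notin Y$;
\item[(b)] $x_1\in R(Y)$ if and only if $P_c\subseteq Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The chains.} We describe them as though the sequence $x_1,x_2,\ldots$ were infinite, and keep only the members contained in $P_{n-1}$. Split the sequence into two \df{tracks}, the odd and the even positions. Write $e_1,e_2,\ldots$ for one track and $e'_1,e'_2,\ldots$ for the other, with initial segments $E_v$ and $E'_v$. Every definition and assertion below is made for both ways of naming the tracks.

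For $j\geq0$, \df{block} $j$ is the set $\{e_v:2^j\leq v<2^{j+1}\}$. Identify it with a product of $r$ integer intervals, each with at most $2^{\lceil j/r\rceil}$ elements. For $1\leq i\leq r$, define a chain $\cL_i$ as follows. It has one member for each block $j$ and each value $a$ of the $i$th coordinate in that block. The member consists of all earlier blocks, together with the points of block $j$ whose $i$th coordinate is at most $a$. Define $\cH_i$ in the same way, with ``at least $a$.''

The \df{basic} chains are the $\cL_i$, the $\cH_i$, $\{E_1,E_3,\ldots\}$ and $\{E_2,E_4,\ldots\}$. For a basic chain $\cQ$ with members $Q_1\subset Q_2\subset\cdots$, call $t$ the \df{address} of $Q_t$, and let $\cQ^*$ be the chain of the sets $Q_t\cup E'_t$. Note that $E_v$ has address $\lceil v/2\rceil$ in one of the last two basic chains.

We use the basic chains, their starred versions, and the chain $\cP$ of all prefixes. We also use the one-member chains $\{E_v\}$ for $v\leq64r$ and $\{P_s\}$ for $s\leq128r$. This makes $O(r)$ chains.

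Put $\phi(v)=4rv^{1/r}$. If $e_v$ is in block $j$, the members of $\cL_i$ and $\cH_i$ that arise from blocks $0,\ldots,j$ have addresses at most
\begin{equation}\label{eq:address}
\sum_{j'=0}^{j}2^{\lceil j'/r\rceil}\leq1+r\big(2^{\lceil j/r\rceil+1}-2\big)\leq\phi(v)-1 .
\end{equation}
Let $\tau(v)$ be the number of iterations of $\phi$ needed to bring $v$ to $64r$ or below. It is nondecreasing in $v$. Since $32r\leq8^r$, we have $\phi(v)/(32r)\leq(v/(32r))^{1/r}$. Hence $\phi(v)<v$ for $v>64r$, and $\tau(n)\leq\Lambda$.

If $c\leq128r$, take $K=R=I_{P_c}$. Otherwise put $U=P_c$ and $w=\lfloor c/2\rfloor\geq64r$. The set $U$ consists of the first $w$ or $w+1$ points of each track.

\emph{Construction of $K$.} Say that a network $T$ \df{writes} a set $W\subseteq U$ if $T(U)=W$ and $T(Y)\subseteq W$ for all $Y$. A union of written sets is written with no extra depth.

Suppose that $Q_t\subseteq U$ is a member of a basic chain $\cQ$, and that $T$ writes $E'_t$. Then
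\begin{equation}\label{eq:copy}
I_\cQ\, I_{\cQ^*}(T\cup I_\cQ)\quad\text{writes }Q_t .
\end{equation}
Indeed, $T(Y)\cup I_\cQ(Y)$ always omits $e'_{t+1}$, and it contains $Q_t\cup E'_t$ when $Y=U$. This step adds two layers.

Let $D_v$ be the union of the block of $e_v$ and all earlier blocks, with $e_v$ removed. We claim that, for $2\leq v\leq w/2$, the set $E_{v-1}$ can be written in depth $1+3\tau(v)$, and so can $D_v$ if $v>64r$.

For $v\leq64r$, use $I_{E_{v-1}}$. For larger $v$ we argue by induction. We have $D_v\subseteq E_{2v}\subseteq U$. Any other point in the block of $e_v$ is below or above $e_v$ in some coordinate. So $D_v$ is a union of members of the chains $\cL_i$ and $\cH_i$. By \eqref{eq:address}, their addresses $t$ satisfy $t+1\leq\phi(v)<v$, and thus $\tau(t+1)\leq\tau(v)-1$. The induction hypothesis writes each such $E'_t$ in depth $3\tau(v)-2$. Then \eqref{eq:copy} writes $D_v$ in depth $3\tau(v)$. Since $D_v$ contains $E_{v-1}$ and omits $e_v$, one more layer writes $E_{v-1}$: apply whichever of $\{E_1,E_3,\ldots\}$ and $\{E_2,E_4,\ldots\}$ contains it. This proves the claim.

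Any nonempty $E_v\subseteq U$ has $v\leq w+1$, so $\lceil v/4\rceil\leq w/2-1$. The claim writes $E_{\lceil v/4\rceil}$, and two uses of \eqref{eq:copy} then write $E'_{\lceil v/2\rceil}$ and $E_v$. Consequently every such $E_v$, and every prefix $P_s\subseteq U$, can be written in depth $O(\Lambda)$. If $T$ writes $U$, then $K=TI_\cP$ satisfies (a).

\emph{Construction of $R$.} Call $y$ a \df{witness} for a network $T$ if $y\in T(P_c)\setminus T(P_{c-1})$. The point $x_c$ is a witness for $I_\cP$. We shall move the witness to $x_1$.

Let $y$ be a witness for $T$. Suppose that the smallest member $Q$ of a chain $\cQ$ that contains $y$ lies in $U$. Suppose also that $T'$ writes a set $W$ that contains $Q\setminus\{y\}$ and omits $y$. The value of $I_\cQ(T\cup T')$ at $P_c$ contains $Q$. Its value at $P_{c-1}$ omits $y$, so it is empty or a smaller member of $\cQ$. Hence every point of $Q$ that lies in no smaller member is a witness for this network. We apply this rule to $y=e_v$ in three cases.
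\begin{itemize}
\item If $v>\max\{w/2,64r\}$, put $t=\lceil v/2\rceil$. Take the starred version of whichever of $\{E_1,E_3,\ldots\}$ and $\{E_2,E_4,\ldots\}$ contains $E_v$, and $W=E_{v-1}\cup E'_t$. The new witness is $e'_t$.
\item If $64r<v\leq w/2$, let $t$ be the address of the first member of $\cL_1$ that contains $e_v$. Take $\cQ=\cL_1^*$ and $W=D_v\cup E'_t$. The new witness is $e'_t$, and $t<\phi(v)$.
\item If $v\leq64r$, then $e_v=x_s$ with $s\leq128r$. If $s>1$, take $\cQ=\{P_s\}$ and $W=P_{s-1}$. The new witness is $x_1$.
\end{itemize}
The first case occurs at most twice, and the second at most $\tau(n)$ times. Each $W$ is written directly from the input in depth $O(\Lambda)$, and each step adds one layer to the larger of the two depths involved. So $x_1$ is a witness for a network $T$ of depth $O(\Lambda)$. The set $I_\cP(Y)$ contains $P_c$ if $P_c\subseteq Y$, and lies in $P_{c-1}$ otherwise. Thus $R=TI_\cP$ satisfies (b).
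\end{proof}

Take $d$ total orders such that each irreducible set is a union of prefixes. Write $P^i_t$ for the prefixes of the $i$th order and $p_i$ for its top point. For each order, use the chains of Lemma~\ref{lem:fast}, and the chain $\cP_i^-$ of the sets $P^i_t\setminus\{p_i\}$ with $2\leq t\leq n-1$. Let $H$ consist of the first two points of every order, and use also $I_Q$ for all $Q\subseteq H$ with $1\leq|Q|\leq2$. There are $O(d^2+rd)$ chains in all.

Let $U$ be irreducible. If $|U|=1$, then $U\subseteq H$ and $I_U$ is available. Otherwise write $U=\bigcup_iP^i_{c_i}$, where $i$ ranges over some of the orders. Either some $c_i\geq2$ or two of the $p_i$ differ, so $U\cap H$ contains distinct points $p$ and $q$.

Let $K_i$ and $R_i$ be the networks of Lemma~\ref{lem:fast} for $P^i_{c_i}$. Then $I_{\{p_i\}}R_i$ is a signal for $P^i_{c_i}\subseteq Y$, in the sense of Section~\ref{sec:signals}. Move these signals to $p$. Conjoin them along a balanced binary tree, using $q$ as the second point, and move the result to each $p_i$. The conditions added by the moves are all implied by $U\subseteq Y$. So we obtain signals $\sigma_i$ at $p_i$ for $U\subseteq Y$, of depth $O(\Lambda+\log d)$. By Lemma~\ref{lem:fast}(a),
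\[
I_U=\bigcup_iK_i\big(\sigma_i\cup I_{\cP_i^-}\big).
\]
The union in \eqref{eq:J} adds no depth. \qed

\subsection{Proof of Theorem~\ref{thm:depth}: the lower bound}

Fix at most $k$ chains, where $k\geq2$, and an input $Y$. Let $N_L$ be the number of values taken at $Y$ by the identity and the networks of depth at most $L$, so that $N_0=1$. In the last layer of a network, the sets contributed by one chain are nested, and only the largest matters. Each chain either contributes or does not, and at least one does. Hence $N_{L+1}\leq(N_L+1)^k\leq(2N_L)^k$, and
\begin{equation}\label{eq:values}
\log N_L\leq k+k^2+\cdots+k^L\leq2k^L .
\end{equation}

Put $q=\lfloor n^{1/3}\rfloor$ and $m=\lfloor n/(q+2)\rfloor$. Choose three disjoint sequences of distinct points of $X$, of lengths $qm$, $m$ and $m$. Write $\langle s_1,s_2,s_3\rangle$ for the union of their initial segments of lengths $s_1,s_2,s_3$. Let $\Gamma$ be the set of triples of nonnegative integers with sum $m-1$. Then $|\Gamma|=\binom{m+1}2=\Theta(n^{4/3})$.

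Given a function $\eta:\Gamma\to\{1,\ldots,q\}$, define for each $\gamma=(a,b,c)\in\Gamma$
\[
U_\gamma=\langle qa+\eta(\gamma),b,c\rangle,\qquad Y_\gamma=\langle qa+q,b,c\rangle .
\]
Let $f_\eta$ be the operator whose open sets are $\os$, $X$, and the unions of the $U_\gamma$. Its dimension is at most three, by Lemma~\ref{lem:dim}. If $U_{\gamma'}\subseteq Y_\gamma$, then $\gamma'\leq\gamma$ in every coordinate, so $\gamma'=\gamma$. Therefore $J(Y_\gamma)=U_\gamma$. The inputs $Y_\gamma$ do not depend on $\eta$, and the values of $J$ at them determine $\eta$.

There are at most $(\log n)^2$ pairs $(k,L)$ with $k\geq2$, $L\geq 1$ and $k^L\leq\frac18\log n$. For each, there are at most $n^{nk}\leq n^{n\log n}$ lists of $k$ weak orders. For each list, \eqref{eq:values} allows at most $n^{1/4}$ values at each $Y_\gamma$. So the number of $\eta$ for which $f_\eta$ is a network with such parameters is at most
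\[
(\log n)^2\,n^{n\log n}\,n^{|\Gamma|/4}=n^{(1/4+o(1))|\Gamma|}.
\]
The total number of functions $\eta$ is $q^{|\Gamma|}=n^{(1/3-o(1))|\Gamma|}$, which is greater for large $n$. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

\citet{CLN} prove the following: unless $\mathrm{NP}=\mathrm{ZPP}$, for no $\varepsilon>0$ can the order dimension of a poset with $m$ elements be approximated in polynomial time within a factor of $m^{1-\varepsilon}$.

Given a poset $P$, let $X=P\cup\{*\}$. For each $y\in P$, let one label mark the set $M_y=\{x\in P:x\leq y\}$. The map $y\mapsto M_y$ embeds $P$ in $S(f)$, so $\dim P\leq\delta(f)$. Take $\dim P$ linear extensions whose intersection is the order of $P$, and put $*$ on top of each. The set $X\setminus M_y$ is the union, over these orders, of the sets of points strictly above $y$. These are upper sets, and all contain $*$. Every member of $B(f)$ is some $M_y$, so $\kappa(f)\leq\dim P$. Thus $\dim P\leq\delta(f)\leq4\dim P$, and the cited theorem, applied with $\varepsilon/2$, gives the result. \qed

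\subsection{Proof of Proposition~\ref{prop:kreps}}

Suppose that \eqref{eq:kreps} represents $\trianglerighteq$. If $M\in B(f)$ and $x\notin M$, then $M\cup\{x\}$ is strictly preferred to $M$. So some $u_i$ ranks $x$ above every point of $M$. By Lemma~\ref{lem:dim}, $k$ is at least the dimension $d$.

Conversely, let $u_1,\ldots,u_d$ represent orders $\succeq_i$ as in Lemma~\ref{lem:dim}, and put $g=\bigcap_if_{\succeq_i}$. Then $A\subseteq g(A)\subseteq g(f(A))=f(A)$, so $g(A)\approx A$. Let $V$ be a utility function for $\trianglerighteq$, and set $V(\os)$ equal to its least value. The function
\[
\psi(t_1,\ldots,t_d)=V(\{x:u_i(x)\leq t_i\text{ for all }i\})
\]
is weakly increasing, and with this choice \eqref{eq:kreps} equals $V(g(A))=V(A)$. \qed

\end{document}
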